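# A complexity dichotomy for argumentation with conflict-minimal paraconsistent $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collected from several sources often contradicts the ontology that describes it. Conflict-minimal three-valued models still give useful conclusions, and Qiao and Roos derive these conclusions with arguments. An argument assumes that certain assertions are free of conflict. Such an assumption is *valid* if it holds in every conflict-minimal model.

This paper determines, for each $\mathcal{ALC}$ TBox, whether validity is tractable in the size of the ABox. We use the semantics of Qiao and Roos with material subsumption, and ABoxes of role assertions and concept literals. Either validity is first-order definable and there are polynomially many minimal counter-arguments, or validity is coNP-hard and there can be exponentially many. We also show that either entailment is in coNP for every concept query, or it is $\Pi_2^p$-complete for some concept query. Both classifications are decidable.

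## Introduction

An ontology on the semantic web is usually small and stable, while its data is large and comes from sources that may disagree. The paraconsistent logic LP tolerates such disagreement by allowing an assertion to be both true and false. Priest (1991) strengthens LP by keeping only the models with a minimal set of conflicts.

Qiao and Roos (2014) apply this idea to the description logic $\mathcal{ALC}$. In their argumentation system, a conclusion rests on assumptions that particular assertions have no conflict. Each assumption is then checked by searching for counter-arguments. They leave the efficiency of this approach open.

In the worst case, conflict-minimal entailment is already $\Pi_2^p$-complete for propositional logic (Coste-Marquis and Marquis 2002). This says little about a given ontology. We therefore fix the TBox and ask whether assumptions can be checked efficiently as the ABox grows. When the counter-arguments become too numerous, could another algorithm avoid them?

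Unless P = NP, the answer is no for every TBox. If the minimal counter-arguments have bounded size, they can be listed in polynomial time, and one first-order query decides validity. Otherwise validity is coNP-hard (Theorem 1), however easy classical consistency is for that TBox. We also locate the boundary between the first and second level of the polynomial hierarchy for entailment (Theorem 2).

These results use the semantics of Qiao and Roos with their material reading of subsumption. In particular, conflicts are minimized on named individuals, and $\top$ and $\bot$ may be inconsistent. Concept assertions in the ABox are literals.

The difficulty in proving hardness is that a model may place a conflict anywhere, including inside the gadgets of a reduction. The reduction must remain correct under every such modification, for a TBox of which we only know that it has large counter-arguments. We obtain suitable gadgets by extremal choices.

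The next two sections recall the semantics and express counter-arguments in terms of constraint satisfaction. We then prove the two theorems, and end with related work and open questions.

## Paraconsistent $\mathcal{ALC}$

**The language.** Concepts are built from a finite set $\mathbf C$ of atomic concepts using $\top,\bot,\neg,\sqcap,\sqcup,\exists r$ and $\forall r$. A *literal* is $A$ or $\neg A$ with $A\in\mathbf C$. A TBox is a finite set of subsumptions $C\sqsubseteq D$. An ABox is a finite set of individuals with assertions $(a,b):r$ and $a:L$, where $L$ is a literal. We fix a TBox $\mathcal T$ and measure complexity in the size of the ABox.

**The semantics.** An interpretation has a set $O$ of objects and interprets individuals and roles classically. Each concept $C$ has positive instances $C^+$ and negative instances $C^-$. For $A\in\mathbf C$ we require $A^+\cup A^-=O$. We have $\top^+=\bot^-=O$, while $\top^-$ and $\bot^+$ are arbitrary. Negation exchanges the two sets, and

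$$(C\sqcap D)^+=C^+\cap D^+,\qquad (C\sqcap D)^-=C^-\cup D^-.$$

An object is in $(\forall r.C)^+$ if all its $r$-successors are in $C^+$. It is in $(\forall r.C)^-$ if one of them is in $C^-$. The operators $\sqcup$ and $\exists r$ are dual to these.

An assertion $a:C$ holds if $a$ denotes an element of $C^+$. A subsumption $C\sqsubseteq D$ holds if $C^-\cup D^+=O$. A *model* satisfies $\mathcal T$ and the ABox.

**Conflict-minimal interpretations.** An *atom* is an assertion $a:A$, where $a$ is an individual of the ABox and $A\in\mathbf C$. It is a *conflict* of a model if $a$ denotes an element of $A^+\cap A^-$. A model is *conflict-minimal* if no model has a strictly smaller set of conflicts. An assertion $a:Q$ is *entailed* if it holds in all conflict-minimal models.

**Definition 1.** For an atom $t$, the *assumption* $\overline{\mathbb C}\,t$ says that $t$ is not a conflict. It is *valid* if it holds in all conflict-minimal models. $\mathrm{VALID}(\mathcal T)$ is the problem of deciding this, given an ABox and $t$.

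A *counter-argument* against $\overline{\mathbb C}\,t$ is a set $S$ of atoms such that some model has no conflict in $S$, and every such model has the conflict $t$.

Thus we identify an argument with the atoms of its assumptions, and consider only consistent arguments.

## Counter-arguments and nogoods

We view an ABox as a labelled graph, called a *network*. Distances ignore the direction of role assertions. An atom $a:A$ is

- *erased* if both $a:A$ and $a:\neg A$ are asserted,
- *pinned* if exactly one of them is asserted,
- *free* if neither is asserted.

Pinned and free atoms are the *variables*. For a set $S$ of variables, $N[S]$ is the network $N$ with all other variables erased. When networks are glued at an individual, pinned takes precedence over free, and free over erased. Opposite pins never meet in our constructions.

For each $C\sqsubseteq D$ in $\mathcal T$, put $\neg C\sqcup D$ in negation normal form. Replace $\top$, $\bot$, their negations and all existential restrictions by a constant that is always true. We call the results the *reduced axioms*. Let $cl$ consist of their subconcepts and all literals. Let $d\ge1$ bound their quantifier depth.

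**Definition 2.** A *type* is a set $\tau\subseteq cl$ that contains all reduced axioms, at least one of $A$ and $\neg A$ for each $A\in\mathbf C$, both parts of each of its conjunctions, and a part of each of its disjunctions.

A *typing* of a network assigns a type $\alpha(x)$ to each individual $x$ such that:

- if $\forall r.C\in\alpha(x)$ and $(x,y):r$ is asserted, then $C\in\alpha(y)$;
- if $x:A$ is a variable, then $\alpha(x)$ contains exactly one of $A$ and $\neg A$, namely the asserted one if $x:A$ is pinned.

A network is *satisfiable* if it has a typing. A set $S$ of variables is satisfiable if $N[S]$ is. A *nogood* is a minimal unsatisfiable set of variables.

Typings are the homomorphisms into a finite structure $\mathbb B_{\mathcal T}$ whose elements are the types. It has a binary relation for each role of $\mathcal T$, and unary relations for the free and the two pinned states of each atomic concept. A network without variables is satisfiable, since $cl$ is a type.

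We can also describe typings by truth values. Give the variables values that respect the pins, and count both literals of an erased atom as true. Evaluate concepts along the role assertions. The values come from a typing iff all reduced axioms are true at every individual. Truth at $x$ depends only on the ball of radius $d$ around $x$.

**Lemma 1.** *A set of atoms is the complement of the conflict set of a model iff it is a satisfiable set of variables. For a variable $t$, the following are equivalent:*

1. *$\overline{\mathbb C}\,t$ is not valid;*
2. *there is a satisfiable $S$ such that $S\cup\{t\}$ is unsatisfiable;*
3. *$t$ belongs to a nogood.*

*The minimal counter-arguments against $\overline{\mathbb C}\,t$ are the sets $S\setminus\{t\}$, where $S$ is a nogood containing $t$.*

**Proof.** Every model satisfies the reduced axioms everywhere, because negation normal forms are monotone. Assign to each individual the members of $cl$ that hold for it. This is a typing of $N[S]$, where $S$ is the set of atoms without conflict.

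Conversely, take a typing of $N[S]$. As objects use the individuals and one new object $\omega$. For each role of $\mathcal T$, make $\omega$ a successor of every object. Let $\top^-=\bot^+=O$. Interpret the atoms of $S$ as the typing prescribes, and make atomic concepts both true and false everywhere else.

By induction, $\omega$ satisfies every concept over the roles of $\mathcal T$. So the existential restrictions hold everywhere, and the new edges violate no universal restriction. A second induction shows that each individual satisfies its type. This is the required model.

Conflict-minimal models therefore correspond to maximal satisfiable sets. The remaining statements follow because subsets of satisfiable sets are satisfiable. $\Box$

**Definition 3.** $\mathcal T$ is *bounded* if there is a $k$ such that no network has a nogood with more than $k$ variables.

**Example 1.** For $\{A\sqsubseteq\forall r.B\}$, a nogood arises from assertions $a:A$, $(a,b):r$ and $b:\neg B$. It has two variables, so this TBox is bounded.

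**Example 2.** For $\{A\sqsubseteq\forall r.A\}$, the nogoods correspond to vertex-minimal directed paths from an individual pinned to $A$ to one pinned to $\neg A$. If we add $\neg A\sqsubseteq\forall r.\neg A$, the paths become undirected. Both TBoxes are unbounded. They are the simplest instances of the two cases in the proof below.

## The dichotomy and its proof

**Theorem 1 (dichotomy for validity).** *Let $\mathcal T$ be an $\mathcal{ALC}$ TBox, with ABoxes and semantics as above.*

1. *If $\mathcal T$ is bounded, then $\mathrm{VALID}(\mathcal T)$ is first-order definable, hence in $\mathrm{AC}^0$. All minimal counter-arguments can be listed in polynomial time.*
2. *If $\mathcal T$ is unbounded, then $\mathrm{VALID}(\mathcal T)$ is coNP-hard. There are ABoxes of size $O(n)$ in which an assumption has $2^{\Omega(n)}$ minimal counter-arguments.*

*It is decidable which case applies.*

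The proof requires several lemmas. Call two individuals $x,y$ *correlated* if the set of pairs $(\alpha(x),\alpha(y))$, taken over all typings, is not a Cartesian product. The first lemma shows that correlation over a long distance requires free variables.

**Lemma 2.** *In a network without free variables, individuals at distance greater than $2d$ are not correlated.*

**Proof.** Let $x,y$ be such individuals and let $\alpha,\beta$ be typings. Define

$$\eta(z)=\{C\in\alpha(z):\mathrm{depth}(C)<\mathrm{dist}(z,y)\}\cup\{C\in\beta(z):\mathrm{depth}(C)<\mathrm{dist}(z,x)\}.$$

One of the two distances exceeds $d$, so $\eta(z)$ includes $\alpha(z)$ or $\beta(z)$. It follows that $\eta(z)$ is a type. The condition on variables holds because $\alpha$ and $\beta$ agree on them. The condition on roles holds because removing $\forall r$ lowers the depth by one, while an edge lowers a distance by at most one. Finally, $\eta(x)=\alpha(x)$ and $\eta(y)=\beta(y)$. $\Box$

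The next lemma shows that an unbounded TBox produces long-distance correlation in trees.

**Lemma 3.** *If $\mathcal T$ is unbounded, then for every $n\geq1$ some tree network has correlated individuals at distance at least $n$.*

**Proof.** Suppose that this fails for $n$. Consider an unsatisfiable tree whose proper subtrees are satisfiable.

Its diameter is at most $n+1$. Otherwise it has leaves $u,v$ whose neighbours $x,y$ are at distance at least $n$. Take typings $\alpha$ of the tree without $v$ and $\beta$ of the tree without $u$. The tree without both leaves has a typing with values $\alpha(x)$ and $\beta(y)$. This typing extends to both leaves, a contradiction.

Its degrees are bounded by the number of types, because each branch at an individual must exclude a type that all other branches allow. Hence such trees have at most $m$ individuals, for some constant $m$.

Now let $N$ be a network whose subnetworks with at most $m$ individuals are all satisfiable. Then every tree with a homomorphism to $N$ is satisfiable. We show that $N$ is satisfiable.

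Put $\rho=\max(n+1,d)$. By the large-girth lemma of Feder and Vardi (1998), there is a network $N'$ of girth greater than $4\rho+1$ that maps homomorphically to $N$, and that maps to $\mathbb B_{\mathcal T}$ iff $N$ does. The balls of radius $\rho$ in $N'$ are trees, so they are satisfiable.

We pin the free variables of $N'$ one at a time, keeping all these balls satisfiable. Let $x:A$ be free. The ball of radius $2\rho$ around $x$ is a tree. It is satisfiable, since a minimal unsatisfiable subtree would lie in a ball of radius $\rho$. Pin $x:A$ according to a typing of it. Every ball of radius $\rho$ that contains $x$ lies in this larger ball, so it remains satisfiable.

At the end, the pins make the reduced axioms true everywhere, as $\rho\ge d$. So $N'$ and $N$ are satisfiable.

Thus every unsatisfiable network has an unsatisfiable subnetwork with at most $m$ individuals. Nogoods then have at most $m|\mathbf C|$ variables, a contradiction. $\Box$

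In Lemmas 4 to 9 we assume that $\mathcal T$ is unbounded. For a network $W$ with designated individuals *start* and *end*, let $[W]$ be the set of pairs of types that typings give to them.

The following lemma provides a network that transmits a Boolean value. Whatever is erased from it, each of its typings can be joined to one of two standard typings.

**Lemma 4 (windows).** *There is a tree network $W$ whose start and end are at distance greater than $2d$ and whose end has no variables. It has typings $\sigma_0,\sigma_1$, where $\sigma_c$ gives the same type $\tau_c$ to start and end, such that:*

1. *$[W]\circ[W]=[W]$ and $(\tau_1,\tau_0)\notin[W]$;*
2. *if $\alpha$ is a typing of $W'=W[S]$, for any $S$, then for some $c\in\{0,1\}$ both $(\alpha(\mathrm{start}),\tau_c)$ and $(\tau_c,\alpha(\mathrm{end}))$ belong to $[W']$.*

**Proof.** A rooted tree defines a set of possible types for its root. Choose $m_0$ such that each set arising in this way is defined by a tree with at most $m_0$ individuals.

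A *letter* is any rooted tree network with at most $m_0$ individuals, together with one role assertion, in either direction, between its root and a new individual without variables. The root is its start and the new individual is its end. A *word* is a sequence of letters glued end to start, so $[uv]=[u]\circ[v]$.

Call a word $u$ *correlated* if $[u]$ is not a product, and *persistent* if it is nonempty and all its powers are correlated. Factors of correlated words are correlated. By Lemma 3 there are arbitrarily long correlated words: take the path between the two individuals, replace its side trees by small equivalent ones, and drop the side tree and variables at its last individual.

By Ramsey's theorem there is a $K$ with the following property. Among any $K$ positions in a word, two enclose a factor whose relation is idempotent. In a correlated word this factor is persistent. So persistent words exist.

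The *density* of a word is its number of free variables divided by its number of letters. Let $\delta$ be the infimum of the densities of persistent words. Lemma 2 gives $\delta\ge1/(2d+1)$. Choose a persistent word $u$ of density less than $4\delta/3$. Passing to a power, assume that $e=[u]$ is idempotent.

For each $(a,b)\in e$, the pigeonhole principle gives a type $z$ with $(a,z),(z,z),(z,b)\in e$. If all types $z$ with $(z,z)\in e$ were related to each other, $e$ would be a product. So there are $\tau_0,\tau_1$ with

$$(\tau_0,\tau_0)\in e,\qquad(\tau_1,\tau_1)\in e,\qquad(\tau_1,\tau_0)\notin e.$$

Choose typings $\sigma_0,\sigma_1$ for the first two pairs. Pin all free variables on which they agree, and call the resulting word $v$. It is still persistent. Let $k>0$ be its number of free variables. The two typings differ on each of these.

*Claim.* Let $n\ge3K$, and let $v'$ result from $v^n$ by erasing and pinning variables. If $v'$ has at most $kn/2$ free variables, then it is not correlated.

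To prove this, let $f(i)$ be the number of free variables in the first $i$ blocks of $v'$, minus $3ki/4$. Then $f(0)=0$ and $f(n)\le-kn/4$, and one step lowers $f$ by at most $3k/4$. So $f$ reaches a new strict minimum at least $n/3\ge K$ times. If $v'$ were correlated, two of these positions would enclose a persistent factor. Its density would be less than $3/4$ of the density of $v$, hence less than $\delta$. This is impossible, and the claim follows.

Take $W=v^n$, where $n\ge\max(3K,2d+1)$ and $[v]^n$ is idempotent. Repeat each $\sigma_c$ along $W$. Part 1 holds because $[W]\subseteq e$.

For part 2, $\alpha$ disagrees with exactly one of $\sigma_0,\sigma_1$ on each free variable of $W'$. So for some $c$ it disagrees with $\sigma_c$ on at most $kn/2$ of them. Pin the other free variables to their common values. Both $\alpha$ and $\sigma_c$ are typings of the result, and by the claim its relation is a product. $\Box$

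We call a copy of $W$ a *window*, and seven windows in series a *wire*.

**Definition 4.** A *gadget* is a network with a list of *terminals*. Each terminal is an individual, declared to be an input or an output. An individual may serve as several terminals.

To *pad* a gadget $G$, attach a new window by its end to each input and by its start to each output. The *relation* $R(G)$ consists of the Boolean tuples $b$ for which the padded gadget has a typing with $\tau_{b_i}$ at the outer extremity of the $i$-th added window.

A *circuit* consists of gadgets and wires. Each wire runs from an output to an input, and each terminal is used at most once. The unused terminals make the circuit itself a gadget.

A *cut* of a circuit removes from each wire two consecutive windows, neither of them the first or the last. For each gadget $G$ there remains a *piece* $P_G$. It consists of $G$ and the adjacent remainders of wires, with the corresponding terminals moved to the places of the cut.

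Given a cut and a set $S$ of variables, let $\Gamma(S)$ be the following Boolean system. It has an unknown for each wire and each unused terminal, and a constraint $R(P_G[S])$ for each gadget. The next lemma reduces arbitrary erasures of a circuit to such systems.

**Lemma 5.** *Let $N$ be a circuit and $S$ a set of its variables.*

1. *A tuple $b$ belongs to $R(N[S])$ iff, for some cut, $\Gamma(S)$ has a solution with values $b$ at the unused terminals. If all terminals are used, $S$ is thus satisfiable iff $\Gamma(S)$ is solvable for some cut.*
2. *$R(G)=R(P_G)\subseteq R(P_G[S])$.*
3. *If $S$ contains no variable of a wire, except possibly at its two extremities, then no constraint depends on the unknown of that wire.*

**Proof.** (1) A solution gives a typing of each padded piece. The two padding windows at a cut agree at their outer extremities. Together they provide a typing of the two removed windows.

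Conversely, take a typing and consider a wire. Apply Lemma 4(2) to its windows 1, 4 and 7. Two of them yield the same $c$. Retype the earlier one so that it ends in $\tau_c$ and the later one so that it starts in $\tau_c$. Use $\sigma_c$ on the windows in between. Cut out two of these and give the wire the value $c$. The types outside the wire and at its extremities are unchanged, so we can treat all wires in this way.

(2) By Lemma 4(1), one window and several windows in series have the same relation. Erasing variables only adds typings.

(3) By Lemma 2, the relation of a window without variables is a product. So the window next to a gadget can be retyped to reach either $\tau_c$, without changing the type at the gadget. Continue with $\sigma_c$. $\Box$

We will use the following gadgets.

- A *hub* is one individual without variables, with any number of terminals. Its relation contains the two constant tuples. By Lemma 4(1), it excludes 1 at an input together with 0 at an output. To *cap* a terminal is to wire it to a hub with one terminal.
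- The *source* is $W$ pinned according to $\sigma_1$, with its end as output. Its relation is $\{1\}$. Indeed, by Lemma 2 any typing can be changed to start in $\tau_1$, and Lemma 4(1) then excludes the value 0.
- The *sink* is $W$ pinned according to $\sigma_0$, with its start as input. Similarly, its relation is $\{0\}$.

We also need a gadget containing the assumption to be checked. Let $G$ consist of two two-terminal gadgets joined by a wire. Suppose that both admit the constant tuples and that $(1,0)\notin R(G)$. Erase the variables of the wire, apart from its extremities, one at a time. By Lemma 5(3), the tuple $(1,0)$ eventually enters the relation. Let $t$ be the variable whose erasure causes this. We call the gadget just before that step a *test* for $G$. Its relation includes $R(G)$ and excludes $(1,0)$, but it admits $(1,0)$ when $t$ is erased.

A *diode* is a gadget with one input and one output whose relation is $\{(0,0),(0,1),(1,1)\}$. We first treat the case in which a diode exists.

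**Lemma 6.** *If there is a diode, then $\mathrm{VALID}(\mathcal T)$ is coNP-hard.*

**Proof.** It is NP-complete to decide whether a directed graph has vertex-disjoint paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$, for four given distinct vertices (Fortune, Hopcroft and Wyllie 1980). By splitting each vertex into an arc, we may assume that such paths are vertex-disjoint whenever they are arc-disjoint.

Take a hub for each vertex. For each arc take a diode, wired from the hub of its tail and to the hub of its head. Wire the source to $p_1$, and $q_2$ to the sink. Connect $q_1$ to $p_2$ through a test for two diodes in series. Every wire is attached to exactly one of these hubs. We show that the paths exist iff $\overline{\mathbb C}\,t$ is not valid.

Suppose that the paths exist. Together with the source, the test and the sink they form a series circuit. Let $S$ consist of its variables other than $t$. By Lemma 5, $S\cup\{t\}$ is unsatisfiable. Give the value 1 to the wires at hubs of the first path, and 0 to all others. This solves $\Gamma(S)$, since the diodes outside the paths impose no condition by Lemma 5(3). So $S$ is satisfiable.

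Conversely, suppose that $S$ is satisfiable and $S\cup\{t\}$ is not. Fix a cut and a solution $\beta$ of $\Gamma(S)$. For this cut, $\Gamma(S\cup\{t\})$ has no solution. The two systems differ only at the test. Call an arc *closed* if the constraint of its diode excludes $(1,0)$.

Let $U$ be the set of hubs reachable from $p_1$ along closed arcs whose two wires have value 1. Suppose that $q_1\notin U$. Keep $\beta$ on the wires at hubs in $U$, and give all other wires the value 0. The constraints of the hubs, the source and the sink hold. The test has input 0, so its constraint holds even with $t$. A diode could fail only on a closed arc that leaves $U$ with input 1. But $\beta$ gives such an arc output 1, which puts its head in $U$. We have solved $\Gamma(S\cup\{t\})$, a contradiction.

So there is a path from $p_1$ to $q_1$ whose wires all have value 1. Now exchange 0 with 1, and forward with backward. The same argument gives a path from $p_2$ to $q_2$ whose wires all have value 0. These paths share no arc. $\Box$

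Without a diode, the relations of gadgets are strongly restricted.

**Lemma 7.** *Suppose that there is no diode. For any list of inputs and outputs there is a gadget, called a* junction, *whose relation consists of the two constant tuples. Every gadget relation that contains both constant tuples is a linear subspace over $\mathrm{GF}(2)$.*

**Proof.** A hub with one input and one output is not a diode, so its relation is equality. A hub with the given terminals, an extra capped input and an extra capped output is therefore a junction.

By Lemma 5, gadget relations are now closed under primitive positive definitions, that is, under conjunction, equality and existential quantification. Terminals can be given either orientation, and the source and sink supply the constants.

Let $R$ be a gadget relation containing both constant tuples. Implication is not definable from $R$ and the constants. A relation on a finite set is primitive positive definable from given relations iff every operation preserving them also preserves it (Geiger 1968). So $R$ is preserved by an idempotent operation that is not monotone. Such an operation depends on at least two arguments.

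Both constant operations also preserve $R$. By Post's classification (1941), a Boolean clone containing both constants either consists of monotone operations, or consists of essentially unary operations, or contains addition modulo 2. Hence $R$ is closed under addition. $\Box$

In this case we construct a *gate*. It offers two passages, each carrying a pair of values. Only one passage at a time can carry two different values.

A *link* is a network without variables with two distinct individuals, its left and right end. Its *length* is their distance. A *port* is a gadget with one terminal, which is an output, and with a designated root. A triple $(X,H,Y)$ is a *connection* if gluing the roots of the ports $X,Y$ to the left and right end of the link $H$ gives a gadget whose relation is equality.

Connections exist: join two junctions by a wire and take one role assertion on its main path as the link. By Lemma 2, the link of a connection has length at most $2d$.

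For a connection, let $E_c$ be the set of pairs of types at the two roots, taken over the typings of the padded gadget in which both terminals have value $c$. We make two choices.

- Choose $H$ of maximum length among the links of connections.
- For this $H$, choose a connection $(X,H,Y)$ that maximizes $|E_0|+|E_1|$.

A *left lane* consists of a capped copy of $X$, joined by two copies of $H$ to two copies of $Y$. The terminals of the latter are its *entry* and *exit*. The root of $X$ is its *centre*. A *right lane* consists in the same way of a capped $Y$ and two copies of $X$. Copies of $X$ are always at left ends of links. The relation of a lane is equality.

The gate has two left lanes and two right lanes, which form its two *sides*. A copy of $H$ joins each left centre to each right centre.

A typing of the padded connection with both values $c$ can be copied onto all ports and links of the gate. It extends along caps and wire remainders, using the padding window followed by $\sigma_c$. We call the result a *copied typing*.

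Copied typings and Lemma 7 show that $R(P[S])$ is a subspace, for every piece $P$ of a gate and every $S$. Call a terminal *active* if its unit vector is not in this subspace. The value of an active terminal is determined by the other values. The value of an inactive terminal can be changed freely.

**Lemma 8 (gates).** *Suppose that there is no diode, and let $P$ be a piece of a gate.*

1. *Suppose that all variables of $P[S]$ lie in the lanes of one side and their wires. Then $R(P[S])$ contains every tuple with 1 at both terminals of the first of these lanes and 0 at both terminals of the second.*
2. *For arbitrary $S$, let $u$ and $v$ be active terminals on different sides. Then $b_u=b_v$ for all $b\in R(P[S])$.*

**Proof.** (1) By symmetry, let the variables lie on the left side. Take a padded right lane, erase all its variables, and attach two copies of $H$ by their right ends to its centre. This is a link $H'$ between the two left ends, and it is twice as long as $H$.

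Cap the exits of the two left lanes and regard them as ports rooted at their centres. By the choice of $H$, they do not form a connection with $H'$. The resulting relation contains $(0,0)$ and $(1,1)$, by copied typings. By Lemma 7 it therefore contains all four pairs.

So the entries can have values 1 and 0. By Lemma 5 we may remove the caps on the exits, and each exit has the value of its entry. Use the typing of $H'$ for both right lanes and their links. The erased padding windows can be retyped to reach either value, by Lemma 2. Extend along the wire remainders by the standard typings.

(2) Let $u$ be on the left side, and let $x$ be the centre of its lane. A copy of $H$ joins $x$ to the part $Y'$ of $P[S]$ that carries $u$. This part consists of a copy of $Y$ and a wire remainder, both possibly with erasures.

Take a second copy $P^*$ of $P[S]$. For each terminal other than $u$, wire it and its copy to a common two-input junction. Only $u$ and its copy $u^*$ remain unused. Since $u$ is active, this circuit has the equality relation. It is therefore a connection $(X',H,Y')$, where $X'$ is the rest of the circuit, rooted at $x$. Let $E'_0,E'_1$ be its sets of pairs.

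Every typing of the padded $P[S]$ with values $b$ gives a typing of this padded connection with both values $b_u$. To obtain it, use the same typing on $P^*$ and fill the new wires as in Lemma 5.

Applied to the copied typings, this shows $E_c\subseteq E'_c$. By maximality, $E_c=E'_c$. Applied to an arbitrary typing $\alpha$ with values $b$, it shows that $\alpha(x)$ is the first component of a pair in $E_{b_u}$.

Let $y$ be the centre of the lane of $v$. Symmetrically, $\alpha(y)$ is the second component of a pair in $E_{b_v}$. So the padded $X$ has a typing with value $b_u$ and root type $\alpha(x)$, and the padded $Y$ has one with value $b_v$ and root type $\alpha(y)$. Moreover, $\alpha$ types the copy of $H$ between $x$ and $y$. These three typings combine to a typing of the original padded connection. Hence $b_u=b_v$. $\Box$

The last lemma uses gates to encode 3-SAT.

**Lemma 9.** *If there is no diode, then $\mathrm{VALID}(\mathcal T)$ is coNP-hard.*

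**Proof.** Take a 3-CNF formula in which no clause contains complementary literals. We build a directed acyclic graph whose vertices are called *stations* and whose arcs are sides of gates.

For each pair of complementary literal occurrences, take a gate and assign one side to each occurrence. Represent an occurrence by a path made of its sides, or by one station if it has none.

Two such graphs are composed in parallel as follows. Add a new first station, with the two sides of a new gate leading to their first stations. Add a new last station, with the two sides of another new gate coming from their last stations. Represent a clause by composing its three occurrences in parallel, in two steps. Put the clauses in series by identifying last and first stations.

The arcs leaving any station belong to one gate, and so do the arcs entering it. The formula is satisfiable iff some path from the first to the last station uses at most one side of each gate. Call such a path *good*.

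Replace each station by an upper and a lower junction, all of whose terminals are inputs. For each arc, wire the entry and exit of its first lane to the upper junctions of its tail and head. Wire its second lane likewise to the lower junctions. At the first station, feed the constant 1 to the upper junction and 0 to the lower. At the last station, join the upper and lower junction through a test for equality.

Suppose that there is a good path. Let $S$ consist of the variables of its lanes and junctions, the constants, the test and the wires between these, except for $t$. The lanes force $(1,0)$ at the test, so $S\cup\{t\}$ is unsatisfiable. Give all wires at upper junctions the value 1, and all wires at lower junctions the value 0. By Lemmas 8(1) and 5(3), this solves $\Gamma(S)$. So $\overline{\mathbb C}\,t$ is not valid.

Conversely, suppose that $S$ is satisfiable and $S\cup\{t\}$ is not. Fix a cut and a solution $\beta$ of $\Gamma(S)$. We construct a path from the first station with the following property: each side used has an active terminal, and the other side of its gate has none.

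Let $U$ be the set of stations of the path so far. Suppose that it ends at a station $z$ other than the last, and let $G$ be the gate of the arcs leaving $z$. For $c\in\{0,1\}$, let $\beta_c$ agree with $\beta$ on the wires at stations in $U$, and have the value $c$ elsewhere.

Both $\beta_c$ satisfy the constraints of the junctions, the constants and the test with $t$. They also satisfy each gate on the path, since its active terminals are all at stations in $U$. They satisfy each remaining gate other than $G$, since it has no terminal at a station in $U$.

As $\Gamma(S\cup\{t\})$ has no solution, both $\beta_c$ violate $G$. So $G$ is not yet on the path, and it has an active terminal at $z$.

Suppose that both sides of $G$ have active terminals. By Lemma 8(2), all its active terminals have the same value $c$ under $\beta$. Then $\beta_c$ agrees with $\beta$ on them and satisfies $G$, a contradiction.

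Hence exactly one side of $G$ has active terminals, and this side leaves $z$. Extend the path along it. Since the graph is acyclic, we reach the last station by a good path. $\Box$

The lemmas now yield the theorem.

**Proof of Theorem 1.** An assumption about an erased atom is never valid, so we need only consider variables.

(1) Let $k$ bound the size of nogoods. For a list of at most $k$ variables, satisfiability is first-order definable: take a disjunction over their truth values and evaluate the reduced axioms. So being a nogood, and belonging to one, are first-order definable. There are polynomially many such lists. Lemma 1 gives both statements.

(2) Hardness follows from Lemmas 6 and 9. Their circuits have polynomial size and are assembled from fixed networks that depend only on $\mathcal T$.

For the count, take $n+1$ hubs in series between the source and the sink, with two parallel wires between consecutive hubs. Keep one wire of each pair and erase the other, apart from its extremities. The result is unsatisfiable, so it contains a nogood. By Lemma 5(3), this nogood contains an inner variable of each wire kept. Thus there are at least $2^n$ nogoods on $O(n)$ variables, and some variable belongs to $2^{\Omega(n)}$ of them.

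Finally, $\mathcal T$ is bounded iff the existence of a homomorphism to $\mathbb B_{\mathcal T}$ is first-order definable. One direction follows from the proof of (1). For the other, first-order definability implies that every unsatisfiable instance has an unsatisfiable substructure of bounded size (Atserias 2008). First-order definability is decidable for a finite target structure (Larose, Loten and Tardif 2007). $\Box$

Theorem 1 also has a consequence for graphs. A *list homomorphism* to a directed graph $F$ is a homomorphism that sends each vertex into a given list of vertices of $F$.

**Proposition 1.** *Fix a finite directed graph $F$. Given a directed graph with lists and a vertex $x$, consider whether $x$ belongs to a minimal induced subgraph without a list homomorphism to $F$. This problem is in $\mathrm{AC}^0$ or is NP-hard.*

**Proof.** Take an atomic concept $A_h$ for each vertex $h$ of $F$. Let $C_h$ be the conjunction of $A_h$ and all $\neg A_{h'}$ with $h'\ne h$. For every other complete conjunction $C$ of literals, take the axiom $C\sqsubseteq\neg C$. For every non-arc $(h,h')$, take $C_h\sqsubseteq\forall r.\neg C_{h'}$.

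Pins describe lists, and every list can be described by pins. Erasing any atom of an individual removes all constraints involving that individual. So the nogoods are the sets of all atoms of the minimal induced subgraphs in question. Apply Lemma 1 and Theorem 1. $\Box$

## The complexity of entailment

A *Siggers polymorphism* of $\mathbb B$ is a homomorphism $s:\mathbb B^4\to\mathbb B$ satisfying $s(x,y,z,x)=s(y,x,y,z)$. Its existence is decidable by finite search. We use two published results about a finite structure $\mathbb B$.

- If $\mathbb B$ has a Siggers polymorphism, then homomorphism to $\mathbb B$ is decidable in polynomial time (Bulatov 2017; Zhuk 2020).
- Otherwise that problem is NP-complete. Moreover, the core of $\mathbb B$ has disjoint nonempty subsets $Z_0,Z_1$ with the following property. If elements of $Z_c$ are read as $c$, then the preimage of every Boolean relation is primitive positive definable in the core with constants (Bulatov and Jeavons 2001; see Barto, Krokhin and Willard 2017).

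**Theorem 2 (dichotomy for entailment).** *Let $\mathcal T$ be an $\mathcal{ALC}$ TBox, with ABoxes and semantics as above. Queries may use roles that do not occur in $\mathcal T$.*

1. *If $\mathbb B_{\mathcal T}$ has a Siggers polymorphism, then entailment of $a:Q$ is in coNP for every fixed concept $Q$. Also $\mathrm{VALID}(\mathcal T)$ is in coNP, so it is in $\mathrm{AC}^0$ or is coNP-complete.*
2. *Otherwise, entailment of $a:Q$ is $\Pi_2^p$-complete for some fixed $Q$, and $\mathrm{VALID}(\mathcal T)$ is not in coNP unless NP = coNP.*

**Proof.** To refute validity or entailment, guess a maximal satisfiable set $S$. Checking it takes polynomially many satisfiability tests. For validity, check that $t\notin S$. For entailment, check that some model without conflicts in $S$ fails to satisfy $a:Q$. Treating positive and negative instances as separate concepts turns this into classical $\mathcal{ALC}$ consistency, which is in NP in data complexity (Hustadt, Motik and Sattler 2007). This proves (1) and the upper bound in (2).

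A network is satisfiable iff the assumptions about all its variables are valid. In case (2), membership of $\mathrm{VALID}(\mathcal T)$ in coNP would therefore put an NP-complete problem in coNP.

It remains to prove $\Pi_2^p$-hardness. Let $\mathbb K\subseteq\mathbb B_{\mathcal T}$ be the core. Composing with a retraction, we may assume that typings take their values in $\mathbb K$.

*Constants.* An automorphism $g$ of $\mathbb K$ preserves the literals in a type. So $\tau\mapsto\bigcup_i g^i(\tau)$ is a homomorphism from $\mathbb K$ to $\mathbb B_{\mathcal T}$. It identifies $\tau$ and $g(\tau)$, and it is injective because $\mathbb K$ is the core. Hence $g$ is the identity. Consequently a rooted copy of $\mathbb K$ defines any chosen singleton.

We thus have networks that define Boolean inequality and clauses over $Z_0\cup Z_1$. These relations force no two coordinates to be equal, so their arguments can be taken to be distinct individuals.

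*Switches.* Fix $c\in\{0,1\}$. Attach to an individual $x$ a chain of $4d+4$ inequality networks, ending in a singleton from $Z_c$. This forces $x$ into $Z_c$. Keep the first $2d+2$ networks intact, and erase the remaining variables one at a time. By Lemma 2, a type in $Z_{1-c}$ eventually becomes possible for $x$.

Call the variable whose erasure causes this the *key*, and the network just before that step a *$c$-switch*. The possible types of $x$ are exactly $Z_c$ with the key, and exactly $Z_0\cup Z_1$ without it. Here we use that the first inequality depends only on membership in $Z_0$ or $Z_1$.

Fix a typing $\gamma$ of the 0-switch with its key $t$ erased, such that $\gamma(x)\in Z_1$. Attach at $x$ the singleton for $\gamma(x)$. The result is satisfiable without $t$ and unsatisfiable with it. So every permitted value of $t$, together with the values from $\gamma$, falsifies a reduced axiom within distance $d$ of $t$.

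Let $V$ be the set of other variables within distance $2d$ of $t$. This ball lies inside the switch and avoids $x$. Whatever is attached at $x$, if the variables of $V$ have their values from $\gamma$, then $t$ must be erased.

*The reduction.* Deciding $\exists\bar x\,\forall\bar y\,\neg\varphi(\bar x,\bar y)$ for a 3-CNF formula $\varphi$ is $\Sigma_2^p$-complete. Add a new Boolean variable $u$ as a disjunct to every clause, and represent the clauses by their networks. Attach a 0-switch and a 1-switch to each member of $\bar x$. Attach a 0-switch, with $t$, $V$ and $\gamma$ as above, to $u$. With new roles $r_A$ and $s_L$, put

$$Q=\bigsqcup_{A\in\mathbf C}\exists r_A.(A\sqcap\neg A)\ \sqcup\bigsqcup_{L\text{ a literal}}\exists s_L.L .$$

Add an individual $a$ without variables. Assert $(a,z):r_A$ for every variable $z:A$ that is not a key. For $z:A$ in $V$, also assert $(a,z):s_L$, where $L$ is the literal of $A$ that is false under $\gamma$.

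By Lemma 1 and its model construction, $a:Q$ is not entailed iff some maximal satisfiable set $S$ contains all non-keys and has a typing that agrees with $\gamma$ on $V$.

Suppose that $S$ is such a set. Then $t\notin S$. Let $\xi$ be the assignment that its typing gives to $\bar x$. The keys of the switches opposite to $\xi$ are not in $S$. Those matching $\xi$ are in $S$, by maximality. If $\varphi(\xi,\bar y)$ were satisfiable, then $S\cup\{t\}$ would be satisfiable with $u=0$. So $\varphi(\xi,\bar y)$ is unsatisfiable.

Conversely, let $\varphi(\xi,\bar y)$ be unsatisfiable. Let $S$ consist of the non-keys and the keys matching $\xi$. It has a typing that extends $\gamma$, since $u=1$ satisfies all clauses. No further key can be added, so $S$ is maximal. Hence $a:Q$ is not entailed. $\Box$

## Related Works

The semantics and the assumptions studied here are those of Qiao and Roos (2014), who build on Priest (1991). Earlier complexity results for minimal models usually concern a whole logic. For example, Lutz, Manière and Nolte (2023) prove $\Pi_2^p$-completeness in data complexity for conjunctive queries over circumscribed description logics. Such a result exhibits one hard ontology, whereas Theorems 1 and 2 apply to each TBox separately.

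The classification of individual TBoxes was initiated by Lutz and Wolter (2017) for the classical semantics. The translation into homomorphisms to a structure of types follows their work and that of Bienvenu et al. (2014). Theorem 2 combines this translation with the dichotomy of Bulatov and Zhuk. Theorem 1 does not use that dichotomy. The closest general lower bound is due to Larose and Tesson (2009), who show that a finite-domain constraint problem is first-order definable or hard for logarithmic space. For the structures $\mathbb B_{\mathcal T}$, membership in a nogood is NP-hard beyond the same boundary.

Nogoods correspond to the variable-minimal unsatisfiable formulas of Chen and Ding (2006). Membership of a clause in a minimal unsatisfiable subset is $\Sigma_2^p$-complete for unrestricted formulas (Liberatore 2005). Bienvenu, Figueira and Lafourcade (2026) study the related question of whether a fact belongs to a minimal support, for classes of conjunctive queries with and without ontologies.

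The two reductions extend arguments from graph theory. Lemma 6 rests on the theorem of Fortune, Hopcroft and Wyllie. In Lemma 9, the use of two strands that are kept together by four-cycles comes from Bienstock's (1991) reduction for induced cycles; see also Lévêque et al. (2009). Lemmas 4, 5 and 8 make these arguments available for an arbitrary unbounded TBox.

## Conclusions

For material subsumption and literal ABoxes, we have determined which $\mathcal{ALC}$ TBoxes allow assumptions to be checked efficiently. Unless P = NP, they are exactly those whose minimal counter-arguments have bounded size. We have also determined which TBoxes admit a $\Pi_2^p$-hard query, assuming that the polynomial hierarchy does not collapse.

The material reading matters. Qiao and Roos also discuss the reading that requires $C^+\subseteq D^+$ and $D^-\subseteq C^-$. Under it, validity for $\{A\sqsubseteq\forall r.A\}$ reduces to reachability, although the counter-argument paths of Example 2 make it coNP-hard under the material reading.

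When $\mathbb B_{\mathcal T}$ has no Siggers polymorphism, we have not determined whether validity itself is always $\Pi_2^p$-complete. The classification for more expressive description logics also remains open.
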